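# Locally Private k-Means Beyond Euclidean Space: Constant Factors and the Need for Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

The known constant-factor algorithms for $k$-means in the local model of differential privacy rely on Euclidean geometry. We give a protocol with $O(1)$ multiplicative error and $\mathrm{poly}(k,d,\log n)\cdot\sqrt n$ additive error in $\ell_\infty^d$ and, with the same constants, in every symmetric norm. We also obtain constant multiplicative error in *every* $d$-dimensional norm, at the price of a factor $k^{O(\log^a k)}$ in the additive error, for any constant $a>0$. The results hold for $k$-median as well.

Our protocols are interactive and computationally inefficient. We prove that interaction is necessary, in contrast with the Euclidean case. In $\ell_\infty^d$, with additive error as above, one round forces multiplicative error $d^{1-o(1)}$, and any constant number of rounds forces $d^{\Omega(1)}$. Constant multiplicative error requires $\Omega(\log\log d/\log\log\log d)$ rounds.

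**Keywords:** Differential privacy, local model, clustering, normed spaces, round complexity.

## 1. Introduction

In the local model of differential privacy (LDP), each of $n$ users holds a point, and an untrusted server sees only randomized reports about these points. In the $k$-means problem the server looks for $k$ centers that minimize the sum of squared distances from the points to their nearest centers. The points lie in a $d$-dimensional unit ball, and a protocol is measured by its multiplicative error, its additive error, and its number of rounds.

For Euclidean distances, Stemmer (2021) obtained constant multiplicative error and additive error $\tilde O(k\sqrt d\,n^{1/2+a})$ in a constant number of rounds, improving on Nissim and Stemmer (2018) and Kaplan and Stemmer (2018). He also proved that additive error $\Omega(\sqrt n)$ is necessary. Chang et al. (2021) and Chaturvedi et al. (2022) removed the factor $n^a$ and showed that one round suffices; see also Dupré la Tour et al. (2024).

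We ask how much of this picture is due to Euclidean geometry. We find that constant multiplicative error survives far outside Euclidean space, while a constant number of rounds does not.

| Reference | Norm | Rounds | Multiplicative error | Additive error |
|---|---|---|---|---|
| Stemmer (2021) | $\ell_2$ | $O(1)$ | $O(1)$ | $k\sqrt d\,n^{1/2+a}$ |
| Chaturvedi et al. (2022) | $\ell_2$ | $O(1)$ | $O(1)$ | $k^{1+a}\sqrt{dn}$ |
| Chang et al. (2021) | $\ell_2$ | 1 | $O(1)$ | $k^{O(1)}\sqrt{dn}$ |
| The same, with John's theorem | any | 1 | $O(d)$ | $(kd)^{O(1)}\sqrt n$ |
| **This work** | symmetric | many | $O(1)$ | $(kd)^{O(1)}\sqrt n$ |
| **This work** | any | many | $O(1)$ | $k^{O(\log^a k)}d^{O(1)}\sqrt n$ |
| **This work, lower bound** | $\ell_\infty$ | 1 | $\Omega(d^{1-a})$ | $(kd)^{O(1)}\sqrt n$ |
| **This work, lower bound** | $\ell_\infty$ | $O(1)$ | $d^{\Omega(1)}$ | $(kd)^{O(1)}\sqrt n$ |

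*Table 1: Bounds for locally private $k$-means. Here $a>0$ is any constant. Logarithmic factors and privacy parameters are omitted.*

### 1.1 Existing Techniques

The constructions of Kaplan and Stemmer (2018) and Stemmer (2021) find a short list of candidate centers, estimate how many users each candidate represents, and cluster the weighted list non-privately. The last two steps work in any metric. The first step must locate every small ball holding about a $1/k$ fraction of the users, and it does so by locality sensitive hashing. The one-round protocols instead project to $O(\log k)$ dimensions.

Neither tool is available in $\ell_\infty^d$, where even estimating one distance within a constant factor takes $\Omega(d)$ bits of communication (Bar-Yossef et al., 2004). Replacing the norm by a Euclidean one costs a factor $d$ in the objective.

### 1.2 Our Contributions

**First Attempt.** One could let the hash function depend on the data, as in near neighbor search. This gives distance approximation $O(\log\log d)$ in $\ell_\infty^d$ (Indyk, 2001) and $O(\log d)$ in general norms (Andoni et al., 2018). However, Indyk's bound is optimal for decision trees (Andoni et al., 2008), so this route meets a barrier before reaching a constant.

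**Resolution.** We do not try to isolate clusters. By a duality argument of Feldman (2017), the only obstacle to finding them is a random instance that no fixed counting query distinguishes from a reference distribution. We show that such an instance is harmless, because some *fixed* ball of comparable radius meets the hidden cluster with noticeable probability.

In $\ell_\infty^d$ the reason is as follows. A single coordinate certifies that two points are far apart. So almost all far pairs are covered by a few combinatorial rectangles, none containing two points of the same cluster. We make these rectangles disjoint and replace each resulting piece by a low-rank approximation, which still vanishes outside its rectangle. If almost all pairs were far, the sum of these approximations would be a simple test that exposes the cluster.

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Examples are all $\ell_q$ norms, Orlicz norms and top-$j$ norms.

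**Theorem 1.1 (informal; see Theorem 4.3).** *In every symmetric norm there is an LDP protocol for $k$-means and $k$-median with multiplicative error $O(1)$ and additive error $\mathrm{poly}(k,d,\log n)\sqrt n$.*

In a general norm, far pairs have no short certificates. There we amplify a weak test by alternately raising it to a power and averaging it over clusters. The averaging keeps the test simple.

**Theorem 1.2 (informal; see Theorem 4.3).** *In every norm, and for every constant $a>0$, the same holds with an extra factor $k^{O(\log^a k)}$ in the additive error. In particular, the additive error is $\mathrm{poly}(d)\,n^{1/2+o(1)}$ whenever $\log k\le(\log n)^{0.99}$.*

For the lower bound we hide a nested sequence of linear codes in the coordinates, so that each round uncovers only one of them.

**Theorem 1.3 (informal; see Theorem 5.4).** *In $\ell_\infty^d$, an $R$-round LDP protocol with additive error $\mathrm{poly}(k,d)\,n^{1-\Omega(1)}$ has multiplicative error $d^{\Omega(1)}$ if $R$ is constant. For $R=1$, the $k$-means factor $O(d)$ in Table 1 is optimal up to $d^{o(1)}$. Constant multiplicative error requires $R=\Omega(\log\log d/\log\log\log d)$.*

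### 1.3 Related Work and Limitations

The use of random walks and John's theorem to study general norms follows Naor (2017) and Andoni et al. (2018). Factorization norms were applied to non-interactive LDP by Edmonds et al. (2020). Interaction was shown to help for other problems by Kasiviswanathan et al. (2011) and Joseph et al. (2019). Other borrowed tools are credited where they are used.

Our upper bounds are information-theoretic. The server solves very large zero-sum games, and we do not optimize the exponents. The number of rounds is bounded by the same kind of expression as the coefficient of $\sqrt n$, which is far above our lower bound. We do not know whether the factor $k^{O(\log^a k)}$ in Theorem 1.2 can be made polynomial.

## 2. Preliminaries

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ and a database $S=(x_1,\dots,x_n)$ in its unit ball. Let
$$\mathrm{cost}^p_S(C)=\sum_i\min_{c\in C}\|x_i-c\|^p,$$
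where $p=1$ for $k$-median and $p=2$ for $k$-means. Let $\mathrm{OPT}^p_S(k)$ be the minimum over sets of at most $k$ centers. A protocol has multiplicative error $\Gamma$ and additive error $A$ if its output costs at most $\Gamma\cdot\mathrm{OPT}^p_S(k)+A$.

We assume $k,d,n\ge2$ and $\varepsilon\le1$. We write $\log$ for the base-2 logarithm, $|\cdot|$ for Euclidean length, and $P\phi$ for $\mathbb E_{x\sim P}\phi(x)$.

### 2.1 Local Differential Privacy

In each round the server broadcasts a message, and all users reply simultaneously. Messages come from a countable set. For a possibly partial transcript $z$, let $w_i(z,x)$ be the probability that user $i$, holding $x$, sends her messages in $z$ when the other parties send theirs.

**Definition 2.1.** A protocol is *$\varepsilon$-LDP* if $w_i(z,x)\le e^\varepsilon w_i(z,x')$ for all $i,z,x,x'$.

A *query* is a function $\phi$ with values in $[-1,1]$.

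**Theorem 2.2 (folklore).** *There is an $\varepsilon$-LDP protocol that, with probability $1-\beta$, estimates the database averages of $J$ adaptively chosen queries, each within $\xi=O\big(J\sqrt{\log(2J/\beta)}/(\varepsilon\sqrt n)\big)$.*

Indeed, for each query let user $i$ send a random sign with mean $\varepsilon\phi(x_i)/(3J)$, and apply composition and Hoeffding's inequality.

### 2.2 Kernels and Convexity

Let $V$ be finite and $F:V\times V\to\mathbb R$. Let $\gamma(F)$ be the least $M\geq 0$ such that $F(x,y)=M\langle\Phi(x),\Psi(y)\rangle$ for maps $\Phi,\Psi$ into a Euclidean unit ball. This is a norm, and $\gamma(FF')\le\gamma(F)\gamma(F')$ for entrywise products.

For a distribution $\mu$, let $\|F\|_\mu$ be the spectral norm of the matrix $\sqrt{\mu(x)}\,F(x,y)\sqrt{\mu(y)}$. Note that $\|F\|_\mu^2\le\mathbb E_{\mu\otimes\mu}F^2$.

We use three classical facts.

- **Grothendieck's inequality.** For real $a_{ij}$ and vectors $u_i,v_j$ of length at most 1, $\sum a_{ij}\langle u_i,v_j\rangle\le2\max_{s_i,t_j\in\{\pm1\}}\sum a_{ij}s_it_j$.
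- **John's theorem.** After a linear change of coordinates, $\|x\|\le|x|\le\sqrt d\,\|x\|$.
- **The centerpoint theorem.** For every distribution on $\mathbb R^d$ there is a point such that every closed halfspace containing it has mass at least $1/(d+1)$.

## 3. Hidden Clusters and Heavy Balls

In this section $V$ is a finite set with a pseudometric $\rho$, and $\kappa\ge2$, $0<\tau<1$. Every $O(1)$ denotes a sufficiently large absolute constant.

**Definition 3.1.** A *planting* consists of a random index $\theta$, taking finitely many values, and distributions $\mu_\theta$ on $V$. Its *marginal* is $\mu=\mathbb E\mu_\theta$. It has *width $r$* if the support of every $\mu_\theta$ has diameter at most $r$. It is *$(\kappa,\tau)$-hidden* if there are distributions $P_\theta$ and $Q$ on $V$ such that
$$\mu_\theta\le\kappa P_\theta\ \text{ pointwise},\qquad\text{and}\qquad\mathbb E_\theta|P_\theta\phi-Q\phi|\le\tau\ \text{ for every query }\phi.$$

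Think of $P_\theta$ as a random database and of $\mu_\theta$ as one of its clusters.

**Definition 3.2.** The space $(V,\rho)$ is *$(\kappa,K,D)$-tame* if, for every $r>0$, every $(\kappa,1/K)$-hidden planting of width $r$ satisfies
$$\Pr_{(x,y)\sim\mu\otimes\mu}[\rho(x,y)\le Dr]\ge1/K.$$

**Theorem 3.3.** *For every $\kappa\ge2$ the following hold.*

1. *If $\rho(x,y)=\max_{j\le m}|h_j(x)-h_j(y)|$ for real functions $h_j$, then $V$ is $(\kappa,(\kappa m)^{O(1)},2)$-tame.*
2. *If $\rho$ is given by a symmetric norm on $\mathbb R^d$, then $V$ is $(\kappa,(\kappa d)^{O(1)},O(1))$-tame.*
3. *If $\rho$ is given by any norm on $\mathbb R^d$, then $V$ is $\big(\kappa,(\kappa^sd)^{O(1)},O(1+\log_s\log\kappa)\big)$-tame for every integer $s\ge2$.*

We prove Item 1 here and Items 2 and 3 in the appendix.

### 3.1 Basic Properties of Hidden Plantings

**Lemma 3.4.** *Consider a $(\kappa,\tau)$-hidden planting and a set $Z$ of pairs $(\theta,x)$ that has probability at least $\alpha$ when $x\sim\mu_\theta$. There is a $(2\kappa/\alpha,2\tau/\alpha)$-hidden planting with marginal $\mu'\le(2/\alpha)\mu$, in which $\mu'_\theta$ is $\mu_\theta$ conditioned on $Z_\theta=\{x:(\theta,x)\in Z\}$.*

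**Proof.** Remove from $Z$ every $\theta$ with $\mu_\theta(Z_\theta)<\alpha/2$, and condition the joint law on the remainder, which has probability at least $\alpha/2$. The law of $\theta$, the marginal, and each remaining $\mu_\theta$ grow by a factor of at most $2/\alpha$. ∎

We call this operation *restricting* to $Z$. The next lemma uses the covariance argument familiar from list-decodable mean estimation (Charikar et al., 2017).

**Lemma 3.5.** *Consider a $(\kappa,\tau)$-hidden planting, a map $\Psi$ from $V$ to a Euclidean unit ball, and $\eta>0$. Let $\Sigma_\Psi=Q(\Psi\Psi^{\mathsf T})$. With probability at least $1-2\tau/\eta$ over $\theta$,*
$$\big|(\Sigma_\Psi+\eta I)^{-1/2}\,\mu_\theta\Psi\big|^2\le\kappa.$$

**Proof.** Apply Grothendieck's inequality to the matrix $\Pr[\theta]\,(P_\theta(x)-Q(x))$ and the vectors $\Psi(x)\Psi(x)^{\mathsf T}$. It shows that the expected Frobenius norm of $(P_\theta-Q)(\Psi\Psi^{\mathsf T})$ is at most $2\tau$. So with the stated probability this norm is at most $\eta$. In that case every vector $v$ satisfies
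$$\langle v,\mu_\theta\Psi\rangle^2\le\kappa\,P_\theta\big(\langle v,\Psi\rangle^2\big)\le\kappa\,v^{\mathsf T}(\Sigma_\Psi+\eta I)v.\qquad∎$$

Let $T=\mathbb E_\theta[\mu_\theta\otimes\mu_\theta]$ be the law of two samples from the same cluster. No simple kernel separates such pairs from independent ones.

**Lemma 3.6.** *Consider a $(\kappa,\tau)$-hidden planting. Suppose that $F\ge0$ on the support of $T$, that $\Pr_T[F\ge1]\ge3/4$, and that $\gamma(F)\le\tau^{-1/3}/(56\kappa)$. Then $\|F\|_\mu\ge1/(32\kappa)$.*

**Proof.** Let $V_0=\{x:Q(x)\le4\mu(x)\}$. Then $\mu(V_0)\ge3/4$, so $T(V_0\times V_0)\ge9/16$ by Jensen's inequality. Let $F'$ equal $F$ on $V_0\times V_0$ and zero elsewhere. We have $\mathbb E_TF'\ge1/4$ and $\|F'\|_Q\le4\|F\|_\mu$.

Write $F'=M\langle\Phi,\Psi\rangle$ with $M\le\gamma(F)$. By polar decomposition, $\|F'\|_Q=M\|\Sigma_\Phi^{1/2}\Sigma_\Psi^{1/2}\|_{\rm op}$. Apply Lemma 3.5 to $\Phi$ and to $\Psi$ with $\eta=\tau^{2/3}$. Except with probability $4\tau^{1/3}$,
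$$\langle\mu_\theta\Phi,\mu_\theta\Psi\rangle\le\kappa\big\|(\Sigma_\Phi+\eta I)^{1/2}(\Sigma_\Psi+\eta I)^{1/2}\big\|_{\rm op}\le\kappa\big(\|\Sigma_\Phi^{1/2}\Sigma_\Psi^{1/2}\|_{\rm op}+3\tau^{1/3}\big).$$
The inner product is always at most 1. Averaging over $\theta$ gives
$$\tfrac14\le\mathbb E_TF'\le4\kappa\|F\|_\mu+7\kappa M\tau^{1/3}\le4\kappa\|F\|_\mu+\tfrac18.\qquad∎$$

### 3.2 Empty Rectangles

Call a rectangle $A\times B\subseteq V\times V$ *empty* if $T(A\times B)=0$. The *mass* of a set of pairs is its measure under $\mu\otimes\mu$. Put $g=(64\kappa)^{-2}$.

**Lemma 3.7.** *For a $(\kappa,\tau)$-hidden planting with $\tau\le(\kappa m)^{-O(1)}$, any $m$ empty rectangles leave mass at least $g$ uncovered.*

**Proof.** We work on the support of $\mu$ and extend kernels by zero. Let $E_i$ be the indicator of the pairs in the $i$th rectangle that lie in no earlier one. Take its singular value decomposition
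$$E_i(x,y)=\sum_j\sigma_ja_j(x)b_j(y),$$
where $(a_j)$ and $(b_j)$ are orthonormal in $L_2(\mu)$. Let $F_i$ be the part of this sum with $\sigma_j\ge\sigma:=1/(64\kappa m)$. Then $\|E_i-F_i\|_\mu\le\sigma$.

We have $\sigma_ja_j(x)=\mathbb E_{y\sim\mu}E_i(x,y)b_j(y)$, and symmetrically for $b_j$. This has two consequences. First, $F_i$ vanishes on every zero row and zero column of $E_i$, hence outside the $i$th rectangle. Second, by Bessel's inequality the vectors $(\sigma_ja_j(x))_j$ and $(\sigma_jb_j(y))_j$ have length at most 1. Since
$$F_i(x,y)=\sum_{\sigma_j\ge\sigma}\sigma_j^{-1}\cdot\sigma_ja_j(x)\cdot\sigma_jb_j(y),$$
we get $\gamma(F_i)\le1/\sigma$.

So $F=1-\sum_iF_i$ equals 1 on the support of $T$, and $\gamma(F)\le1+64\kappa m^2$. If $u$ is the uncovered mass, Lemma 3.6 gives
$$\frac1{32\kappa}\le\|F\|_\mu\le\Big\|1-\sum_iE_i\Big\|_\mu+m\sigma\le\sqrt u+\frac1{64\kappa}.\qquad∎$$

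**Lemma 3.8.** *Let $0<\delta<1$. For a $(\kappa,\tau)$-hidden planting of width $r$ with $\tau\le(\delta/\kappa)^{O(1)}$, there is a set $G$ of pairs, of mass at least $g$, with the following property. For every 1-Lipschitz $h:V\to\mathbb R$, the pairs $(x,y)\in G$ with $|h(x)-h(y)|>2r$ have mass at most $\delta$.*

**Proof.** Start with $G=V\times V$. While some empty rectangle meets $G$ in mass more than $\delta/16$, remove it from $G$. There are at most $16/\delta$ steps, so Lemma 3.7 shows that mass at least $g$ remains.

Given $h$, let $j(x)=\lfloor h(x)/r\rfloor$, and color the integers red or blue independently and uniformly. Let $A$ consist of the points $x$ with $j(x)$ red. Let $B$ consist of the points $y$ with $j(y)-1$, $j(y)$ and $j(y)+1$ all blue. Within a cluster, $j$ varies by at most 1, so $A\times B$ is empty and meets $G$ in mass at most $\delta/16$. A pair with $|h(x)-h(y)|>2r$ lies in $A\times B$ with probability $1/16$. Taking expectations proves the lemma. ∎

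**Proof of Theorem 3.3, Item 1.** Apply Lemma 3.8 with $\delta=g/(2m)$. Each $h_j$ is 1-Lipschitz, so the pairs of $G$ at distance at most $2r$ have mass at least $g/2$. ∎

### 3.3 Algorithm HeavyBalls

We turn tameness into an algorithm by the minimax and multiplicative-weights method of Feldman (2017). Suppose $V$ is $(\kappa,K,D)$-tame.

An *instance* is a pair $(P,B)$, where $P$ is the empirical distribution of at most $n$ points of $V$, the set $B$ has diameter at most $r$, and $P(B)\ge1/\kappa$. A *move* is a query $\phi\in\{\pm1\}^V$ or a point $y\in V$. Given a distribution $Q$, a query *wins* if $P\phi-Q\phi\ge1/(2K)$, and a point *wins* if it is within distance $Dr$ of some point of $B$.

**Claim 3.9.** *For every $Q$ there is a distribution $\mathcal M_Q$ over moves that wins against each instance with probability at least $1/(8K)$.*

**Proof.** By the minimax theorem, it suffices to find one such move against a random instance $(P_\theta,B_\theta)$.

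Suppose $\mathbb E|P_\theta\phi-Q\phi|>1/K$ for some query, which by convexity may be taken in $\{\pm1\}^V$. The absolute difference is at most 2, so it is at least $1/(2K)$ with probability at least $1/(4K)$. Hence $\phi$ or $-\phi$ is the desired move.

Otherwise $\mu_\theta=P_\theta(\cdot\mid B_\theta)$ is a $(\kappa,1/K)$-hidden planting of width $r$. By tameness, some ball of radius $Dr$ has $\mu$-measure at least $1/K$. Its center wins with at least this probability. ∎

> **Algorithm HeavyBalls**
>
> **Input:** Width $r$, failure probability $\beta$, and access to $P$ through queries with error at most $1/(8K)$.
>
> Let $Q$ be uniform on $V$, and let $N=1+\lceil32K^2\ln|V|\rceil$. Repeat at most $N$ times:
>
> 1. Sample $\lceil8K\ln(N/\beta)\rceil$ moves from $\mathcal M_Q$, and ask the queries among them.
> 2. If the answer to some query $\phi$ is at least $Q\phi+3/(8K)$, replace $Q$ by the distribution proportional to $Qe^{\phi/(4K)}$. Otherwise halt and output the sampled points.

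**Theorem 3.10.** *For every instance $(P,B)$, with probability at least $1-\beta$, HeavyBalls outputs a point within distance $(D+1)r$ of all of $B$.*

**Proof.** A query that triggers an update has $P\phi-Q\phi\ge\eta:=1/(4K)$. By Hoeffding's lemma, the update decreases $\mathrm{KL}(P\|Q)$ by
$$\eta P\phi-\ln Q(e^{\eta\phi})\ge\eta(P\phi-Q\phi)-\eta^2/2\ge\eta^2/2.$$
The divergence starts at most at $\ln|V|$, so the algorithm halts in Step 2 within $N$ iterations. By Claim 3.9, with probability $1-\beta$ every iteration samples a winning move. A winning query triggers an update, so in the last iteration the winning move is a point. ∎

## 4. Algorithm PeeledCenters

Let $V$ be a $(1/n)$-net of the unit ball, contained in the ball, with $|V|\le(3n)^d$. Each user rounds her point to $V$. Since $(a+b)^p\le2a^p+2b^p$, this changes every cost by at most a factor 2 and an additive 2.

Let $P$ be the empirical distribution of the rounded points, and suppose $V$ is $(8k,K,D)$-tame with $K,D\geq 1$. We collect candidates by repeatedly discarding the better-served part of the data, as in Mettu and Plaxton (2004). The last step follows Kaplan and Stemmer (2018).

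> **Algorithm PeeledCenters**
>
> **Setting:** All queries are answered using Theorem 2.2, with failure probability $\beta/2$ and error $\xi$. Estimates are denoted $\hat P$. Let $\mathcal R$ be the set of powers of 2 in $[1/n,8]$, and let $L=2+\lceil\log_{4/3}n\rceil$.
>
> **1. Constructing candidates.** Let $U_1=V$, and let $Y$ contain one point of $V$. For $i=1,\dots,L$:
>
> - (a) If $\hat P(U_i)\le64K\xi$, go to Step 2.
> - (b) For each $r\in\mathcal R$, run HeavyBalls on $P(\cdot\mid U_i)$ with width $r$ and failure probability $\beta/(2kL)$, and add its output to $Y$. Answer each of its queries $\phi$ by $\hat P(\phi 1_{U_i})/\hat P(U_i)$.
> - (c) Let $r_i\in\mathcal R$ be minimal such that the points of $U_i$ within distance $(D+1)r_i$ of $Y$ have estimated measure at least $\hat P(U_i)/2$ (take $r_i=8$ if there is none). Remove these points to get $U_{i+1}$.
>
> **2. Estimating weights.** For each $y\in Y$, estimate the fraction of users whose nearest candidate is $y$. Replace negative estimates by zero.
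>
> **3. Output.** Return a set of at most $k$ candidates of minimum cost on the weighted set $Y$.

The number of queries and $|Y|$ are bounded in advance by $\mathrm{poly}(K,d,\log(kn/\beta))$, independently of $\xi$. So $\xi$ is well defined, and the protocol is $\varepsilon$-LDP.

Fix an optimal set of centers $C^*$ for $P$, and let $f(x)$ be the distance from $x$ to $C^*$. A center of norm greater than 2 can be replaced by the origin, so we may assume $f\le3$. Let $m_i=P(U_i)$, and let $s_i$ be the largest number with $P(f\ge s_i)\ge m_i/8$.

Partition $U_i\cap\{f\le s_i\}$ according to the nearest center of $C^*$. Call a part *large* if its measure is at least $m_i/(8k)$. The large parts have total measure at least $3m_i/4$. Each has diameter at most $r_i^*$, the least element of $\mathcal R$ that is at least $2s_i$.

> **Event ANSWERS:** Every estimate has error at most $\xi$.
>
> **Event CAPTURE:** After Step 1(b) of each phase $i$, every large part lies within distance $(D+1)r_i^*$ of a point of $Y$.

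Under ANSWERS, the answers given to HeavyBalls have error at most $2\xi/\hat P(U_i)\le1/(8K)$. By Theorems 2.2 and 3.10, both events hold with probability at least $1-\beta$. We assume them from now on.

**Claim 4.1.** *In every completed phase, $r_i\le4s_i+2/n$ and $m_{i+1}\le3m_i/4$.*

**Proof.** Step 1(a) ensures $m_i\ge63\xi$. By CAPTURE, the estimate in Step 1(c) for $r_i^*$ is at least $3m_i/4-\xi\ge\hat P(U_i)/2$. Hence $r_i\le r_i^*\le4s_i+2/n$. The removed measure is at least $(m_i-\xi)/2-\xi\ge m_i/4$. ∎

Write $\mathrm{cost}_P$ for the cost divided by $n$.

**Claim 4.2.** $\mathrm{cost}_P(Y)\le O(D^p)\big(\mathrm{cost}_P(C^*)+1/n\big)+O(K\xi)$.

**Proof.** Each $m_i$ is a multiple of $1/n$, so by Claim 4.1 the loop ends in Step 1(a). The measure remaining then is at most $65K\xi$. Thus
$$\mathrm{cost}_P(Y)\le\sum_im_i(D+1)^p(4s_i+2/n)^p+O(K\xi).$$
Any sum of distinct terms $m_i$ is at most four times its largest term. Moreover, $s_i^p>v$ implies $m_i\le8P(f^p>v)$. Therefore
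$$\sum_im_is_i^p=\int_0^\infty\sum_{i:\,s_i^p>v}m_i\,dv\le32\int_0^\infty P(f^p>v)\,dv=32\,\mathrm{cost}_P(C^*).\qquad∎$$

**Theorem 4.3.** *Let $p\in\{1,2\}$. PeeledCenters is $\varepsilon$-LDP. For suitable $K$ and $D$, its output $C$ satisfies the following with probability at least $1-\beta$.*

1. *For every symmetric norm,*
$$\mathrm{cost}^p_S(C)\le O(1)\cdot\mathrm{OPT}^p_S(k)+\big(kd\log(n/\beta)\big)^{O(1)}\frac{\sqrt n}{\varepsilon}.$$
2. *For every norm and every $0<a\le1$,*
$$\mathrm{cost}^p_S(C)\le O(a^{-p})\cdot\mathrm{OPT}^p_S(k)+k^{O(\log^ak)}\big(d\log(n/\beta)\big)^{O(1)}\frac{\sqrt n}{\varepsilon}.$$

*All hidden constants are absolute.*

**Proof.** Let $W$ be $Y$ with its true weights. For centers in $Y$, using the estimated weights changes the cost by at most $4|Y|\xi$. Moving each center of $C^*$ to its nearest candidate at most doubles its distance from any candidate. Hence
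$$\mathrm{cost}_W(C)\le4\,\mathrm{cost}_W(C^*)+8|Y|\xi\le8\,\mathrm{cost}_P(Y)+8\,\mathrm{cost}_P(C^*)+8|Y|\xi.$$
Also, $\mathrm{cost}_P(C)\le2\,\mathrm{cost}_P(Y)+2\,\mathrm{cost}_W(C)$. By Claim 4.2, the multiplicative error is $O(D^p)$ and the additive error is $O\big(D^p+n(K+|Y|)\xi\big)$.

For Item 1, take $K$ and $D$ from Item 2 of Theorem 3.3. For Item 2, take them from Item 3 of that theorem, with $s=\max\{2,\lceil\log^ak\rceil\}$. ∎

## 5. A Lower Bound on the Number of Rounds

Map $\mathbb Z_q^{m_0}$ into the unit ball of $\ell_\infty^d$, where $2m_0\le d$, by sending each coordinate $a$ to $(\cos\frac{2\pi a}q,\sin\frac{2\pi a}q)$. If the largest circular distance between corresponding coordinates of two points is $t$, their images are at distance between $2t/q$ and $7t/q$.

Fix sizes $m_0>m_1>\dots>m_R$, integers $L_j\ge1$, and subgroups $C_j\le H_j\le\mathbb Z_q^{m_j}$, with $H_j=\mathbb Z_q^{m_j}$ for $j<R$. We require:

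**Condition 1:** Every character with fewer than $L_j$ nonzero frequencies that is trivial on $C_j$ is trivial on $H_j$.

The *secret* consists of a uniform shift $u\in\mathbb Z_q^{m_0}$ and an independent uniform chain $[m_0]=I_0\supset I_1\supset\dots\supset I_R$ with $|I_j|=m_j$. We place $C_j$ and $H_j$ on the coordinates $I_j$. Let $c_j\in C_j$, $h_j\in H_j$ and $\nu\in\{0,1\}^{m_0}$ be independent and uniform, and put $h_{R+1}=0$. For $1\le j\le R+1$, let $P_j$ be the law, given the secret, of
$$u+c_1+\dots+c_{j-1}+h_j+\nu.$$
The users hold independent samples from $P_{R+1}$. With $k=\prod_j|C_j|$, we always have $\mathrm{OPT}^p_S(k)\le n(7/q)^p$.

Let $\mathcal F_j$ consist of $I_1,\dots,I_j$ and $u$ modulo $H_j$, and let $\mathcal F_0$ be trivial. Note that $\mathcal F_j$ determines $P_j$. We show that $j$ rounds reveal little beyond $\mathcal F_j$. Put
$$\lambda=4\max_j\,(q^2m_j/m_{j-1})^{L_j}.$$

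**Claim 5.1.** *For $1\le j<j'\le R+1$ and every query $\phi$, we have $\mathbb E\big[(P_{j'}\phi-P_j\phi)^2\mid\mathcal F_{j-1}\big]\le\lambda$.*

**Proof.** Given $\mathcal F_{j-1}$, the restriction of $u$ to $I_{j-1}$ is uniform and independent of the rest of the chain. Average $\phi$ over $c_1,\dots,c_{j-1}$ and over the noise outside $I_{j-1}$. This gives a function $\psi:\mathbb Z_q^{I_{j-1}}\to[-1,1]$ determined by $\mathcal F_{j-1}$.

For a frequency vector $\omega$, let $\chi_\omega$ be its character, and put
$$\Delta(\omega)=\mathbb E\chi_\omega(c_j+\dots+c_{j'-1}+h_{j'})-\mathbb E\chi_\omega(h_j).$$
By Parseval's identity over the uniform shift, the quantity to be bounded equals
$$\sum_\omega|\hat\psi(\omega)|^2\cdot|\mathbb E\chi_\omega(\nu)|^2\cdot\mathbb E_{\rm chain}|\Delta(\omega)|^2 .$$

Suppose $\omega$ has $w$ nonzero entries. The middle factor is at most $\cos^{2w}(\pi/q)\le e^{-w/q^2}$. All summands in the definition of $\Delta$ lie in $H_j$, so by Condition 1, $\Delta(\omega)=0$ unless at least $L_j$ of these entries fall in $I_j$. That event has probability at most $(wm_j/m_{j-1})^{L_j}/L_j!$. The claim follows from $|\Delta|\le2$, from $e^{-w/q^2}w^{L_j}/L_j!\le q^{2L_j}$, and from $\sum_\omega|\hat\psi(\omega)|^2\le1$. ∎

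Fix a 1-LDP protocol and the server's coins. Let $Z_j(P)$ be the law of the first $j$ rounds on independent samples from $P$. Define
$$\delta_j=\max_{j'>j}\mathbb E\,\mathrm{TV}\big(Z_j(P_{j'}),Z_j(P_j)\big),\qquad\delta_0=0.$$

**Claim 5.2.** $\delta_R\le2^Re^2n\sqrt\lambda$.

**Proof.** The probability of a transcript is a product over users. So, given a transcript $z$ of $j-1$ rounds, the next messages are independent, and user $i$ sends $y$ with probability $Pw_i(zy,\cdot)/Pw_i(z,\cdot)$.

Fix a point $x_0$. By privacy, the total variation distance between the laws of this message under $P_{j'}$ and $P_j$ is at most
$$\frac{e}{w_i(z,x_0)}\sum_y\big|(P_{j'}-P_j)\,w_i(zy,\cdot)\big|.$$
The function $w_i(zy,\cdot)$ is bounded by $e\,w_i(zy,x_0)$, and $\sum_yw_i(zy,x_0)=w_i(z,x_0)$. By Claim 5.1, for each fixed $z$, the displayed expression has expectation at most $e^2\sqrt\lambda$ given $\mathcal F_{j-1}$.

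In both $Z_j(P_{j'})$ and $Z_j(P_j)$, replace the law of the first $j-1$ rounds by $Z_{j-1}(P_{j-1})$; for $j=1$ there is nothing to replace. This costs at most $2\delta_{j-1}$, and the new law is determined by $\mathcal F_{j-1}$. Summing over users gives $\delta_j\le2\delta_{j-1}+e^2n\sqrt\lambda$. ∎

We also require:

**Condition 2:** Every open ball of radius $1/4$ has $P_R$-measure at most $1/(16k)$.

**Claim 5.3.** *Assume Conditions 1 and 2, and $2^Re^2n\sqrt\lambda\le0.01$. An $R$-round 1-LDP protocol with success probability $1/2$ and additive error at most $n/100$ has multiplicative error $\Omega(q^p)$.*

**Proof.** Call a point *covered* if its distance from the output is less than $1/4$. Suppose first that the protocol runs on samples from $P_R$. Its output then depends on the secret only through $\mathcal F_R$, and $\mathbb E[P_{R+1}\mid\mathcal F_R]=P_R$. So a fresh sample from $P_{R+1}$ is covered with probability at most $1/16$.

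In the real execution this probability is at most $1/16+0.01$, by Claim 5.2. By privacy, the point of user $i$ is covered with probability at most $e\cdot(1/16+0.01)<1/5$. Hence, with probability at least $3/5$, half of the users are uncovered and the cost is at least $n/32$. The multiplicative error $\Gamma$ therefore satisfies $\Gamma n(7/q)^p+n/100\ge n/32$. ∎

**Theorem 5.4.** *Let $p\in\{1,2\}$, and let $c\ge2$ be an integer. Suppose that for all $k$ and $n$ there is an $R$-round 1-LDP protocol in $\ell_\infty^d$ with success probability $1/2$, multiplicative error $\Gamma$, and additive error $(kd)^cn^{1-1/c}$.*

1. *If $R=1$, then for every $0<a<1/2$ and all sufficiently large $d$, we have $\Gamma=\Omega(d^{(1/2-a)p})$.*
2. *Let $\alpha=(20c^2R)^{-R}$. If $d^\alpha\ge1024\ln d$, then $\Gamma=\Omega(d^{\alpha p})$.*

**Proof.** In both cases we verify the hypotheses of Claim 5.3.

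*Item 1.* Let $q$ be the largest even integer that is at most $d^{1/2-a}$. Put $m_0=\lfloor d/2\rfloor$, $L_1=\lceil3c^2/a\rceil$ and $m_1=4L_1$. Let $H_1=\{0,q/2\}^{m_1}$. Split its coordinates into four equal blocks, and let $C_1$ consist of the vectors with an even number of nonzero entries in each block.

A character trivial on $C_1$ but not on $H_1$ has odd frequencies throughout some block, so Condition 1 holds. Given $\nu$, an open ball of radius $1/4$ contains at most one of the $|H_1|=16k$ possible points, so Condition 2 holds.

Here $k$ does not depend on $d$, and $\sqrt\lambda=O_{a,c}(d^{-3c^2})$. For $n=d^{2c^2}$, both $n\sqrt\lambda$ and $(kd)^cn^{-1/c}$ tend to zero as $d$ grows.

*Item 2.* Let $b=20c^2R$, and let $q$ be the largest prime that is at most $(d/2)^\alpha$. By Bertrand's postulate, $q\ge d^\alpha/4\ge256\ln d$. Put $m_j=q^{b^{R-j}}$, $L_j=b^j$ and $H_j=\mathbb Z_q^{m_j}$. Then
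$$m_j^{L_j}=m_0,\qquad2m_0\le d\le m_0^2,\qquad m_0^4\le e^{q/64},\qquad\lambda\le4m_0^{3-b}.$$

Let $C_j$ be the image of a random linear map $\mathbb Z_q^t\to\mathbb Z_q^{m_j}$, where $t$ is minimal with $q^t\ge4(qm_j)^{L_j}$. Then $q^t\le m_0^4$. By a union bound over characters, Condition 1 fails with probability at most $1/4$.

Call a residue *far* if its circular distance from zero is at least $q/4$. At least a quarter of the residues are far. By Hoeffding's inequality, except with probability $m_0^4e^{-m_j/32}<1/2$, the image of every nonzero vector has at least $m_j/8$ far entries. Fix codes with both properties.

For Condition 2, fix $\nu$ and consider two outcomes of $P_R$ in one open ball of radius $1/4$. Their difference has no far entry. Suppose they first differ in $c_j$, for some $j<R$. On $I_j\setminus I_{j+1}$ their difference agrees with a nonzero codeword, which has at least $m_j/8-m_{j+1}>0$ far entries there. This is a contradiction.

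So the ball determines $c_1,\dots,c_{R-1}$, and it confines each of the $q$ coordinates of $h_R$ to at most $3/4$ of its values. Its measure is at most $(3/4)^q|C_R|/k\le1/(16k)$.

Finally, take $n=m_0^{7c^2R}$. Since $kd\le m_0^{6R}$, the additive error is at most $n/m_0\le n/100$. Also $2^Re^2n\sqrt\lambda\le2^{R+1}e^2m_0^{-1.5R}\le0.01$. ∎

If $R\le\log\log d/(3\log\log\log d)$ and $d$ is large, then $\alpha\ge1/\sqrt{\log d}$. Item 2 then gives $\Gamma=\Omega(2^{\sqrt{\log d}})$, which completes the proof of Theorem 1.3.

## Appendix A. The Remaining Parts of Theorem 3.3

### A.1 Symmetric Norms

The random scaling in the next claim is the max-stability method used by Andoni et al. (2017).

**Claim A.1.** *The pseudometric of a seminorm $N(z)=\sum_\omega\max_{i\le d}a_{\omega i}|z_i|$, with finitely many terms and $a_{\omega i}\ge0$, is $(\kappa,(\kappa d)^{O(1)},O(1))$-tame.*

**Proof.** Increasing $\kappa$, assume $\kappa\ge d$. Consider a $(\kappa,\kappa^{-O(1)})$-hidden planting of width $r$. Let $E_\omega$ be independent standard exponential variables, and put
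$$\rho_E(x,y)=\max_i\big(\max_\omega a_{\omega i}/E_\omega\big)|x_i-y_i|.$$
Then $\Pr[\rho_E(x,y)\le\sigma]=e^{-N(x-y)/\sigma}$ for every $\sigma>0$.

Take $\sigma=r/\ln\kappa$, and pick a point $c_\theta$ in the support of each $\mu_\theta$. The set $Z=\{(\theta,x):\rho_E(c_\theta,x)\le\sigma\}$ has expected probability at least $1/\kappa$. So with probability at least $1/(2\kappa)$ over $E$, it has probability at least $1/(2\kappa)$.

For such $E$, restrict to $Z$. The new planting has $\rho_E$-width $2\sigma$ and marginal at most $4\kappa\mu$. Item 1 of Theorem 3.3 gives $\Pr_{\mu\otimes\mu}[\rho_E\le4\sigma]\ge\kappa^{-O(1)}$. Averaging over $E$,
$$\mathbb E_{\mu\otimes\mu}\,\kappa^{-N(x-y)/(4r)}\ge\kappa^{-c}$$
for an absolute constant $c$. The pairs with $N(x-y)>4(c+1)r$ contribute at most $\kappa^{-c}/2$. So the remaining pairs have mass at least $\kappa^{-c}/2$. ∎

**Claim A.2.** *If $\rho_1,\dots,\rho_m$ are $(4m\kappa,K,D)$-tame, then $\rho=\max_j\rho_j$ is $(\kappa,(\kappa mK)^{O(1)},2D+2)$-tame.*

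**Proof.** Consider a planting of $\rho$-width $r$, hidden with the stated parameters. For each $j$ we build a set $Y_j$ greedily. Let $U$ be the set of points at $\rho_j$-distance more than $Dr$ from $Y_j$. If $\mu(U)\ge1/(2m)$, restrict the planting to $x\in U$. Tameness gives a $\rho_j$-ball of radius $Dr$ whose intersection with $U$ has $\mu$-measure at least $1/(4mK)$. Add its center to $Y_j$. The process stops with $|Y_j|\le4mK$.

The points covered for every $j$ have measure at least $1/2$. Restrict to them, and define
$$\rho'(x,x')=\max_j\max_{y\in Y_j}|\rho_j(x,y)-\rho_j(x',y)|.$$
On these points $\rho'\le\rho\le\rho'+2Dr$. Now apply Item 1 of Theorem 3.3 to $\rho'$. ∎

**Proof of Theorem 3.3, Item 2.** Let $\mathrm{Top}_j(z)$ be the sum of the $j$ largest values $|z_i|$. By Theorem 4.2 of Andoni et al. (2017), for every symmetric norm there are $m=d^{O(1)}$ and coefficients $c_{lj}\ge0$ such that
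$$\tfrac23\|z\|\le\max_{l\le m}\sum_{j=1}^dc_{lj}\mathrm{Top}_j(z)\le\tfrac43\|z\|\quad\text{for all }z.$$

Let $J\subseteq[d]$ contain each coordinate independently with probability $1/j$. With an empty maximum read as zero,
$$\mathrm{Top}_j(z)/e\le j\,\mathbb E\max_{i\in J}|z_i|\le2\,\mathrm{Top}_j(z).$$
For the lower bound, each of the top $j$ coordinates is the highest-ranked member of $J$ with probability at least $1/(ej)$. For the upper bound, the maximum is at most the sum of the selected top-$j$ values plus the $j$th largest value.

So the norm is within an absolute constant factor of a maximum of $d^{O(1)}$ seminorms of the form in Claim A.1. Such a factor changes $D$ only by a constant factor, and Claim A.2 finishes the proof. ∎

### A.2 Arbitrary Norms

Consider a $(\kappa,\tau)$-hidden planting of width $r$. Set $\delta=(\kappa^sd)^{-c_1}$ and $\tau=(\kappa^sd)^{-c_2}$, where first $c_1$ and then $c_2$ are sufficiently large absolute constants. Recall that $g=(64\kappa)^{-2}$.

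We first find a heavy set that is narrow in each fixed direction. The method is dependent random choice (see Fox and Sudakov, 2011).

**Claim A.3.** *There are $A\subseteq V$ with $\mu(A)\ge g/2$ and $o\in\mathbb R^d$ such that every linear functional $u$ of dual norm at most 1 satisfies*
$$\mu\{x\in A:|u(x-o)|>4r\}\le\zeta:=16(d+1)\sqrt\delta/g^3.$$

**Proof.** Take $G$ from Lemma 3.8, and let $A_z=\{x:(x,z)\in G\}$. Call a pair $(x,x')$ *poor* if $\mu\{z:x,x'\in A_z\}<\sqrt\delta$.

For $z\sim\mu$, the poor pairs in $A_z\times A_z$ have expected mass at most $\sqrt\delta$. Also, $\mu(A_z)\ge g/2$ with probability at least $g/2$. So some $A=A_z$ has measure at least $g/2$, with poor pairs of mass at most $2\sqrt\delta/g$.

If $|u(x-x')|>4r$, then every $z'$ has $|u(x-z')|>2r$ or $|u(x'-z')|>2r$. Counting triples $(x,x',z')$ with $x,x'\in A_{z'}$ and using Lemma 3.8, the non-poor pairs of this kind have mass at most $2\delta/\sqrt\delta$. Hence two independent samples from $\mu(\cdot\mid A)$ satisfy $|u(x-x')|>4r$ with probability at most $16\sqrt\delta/g^3$.

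Let $o$ be a centerpoint of $\mu(\cdot\mid A)$. Whenever $|u(x-o)|>4r$, this event has probability at least $1/(d+1)$ over $x'$. The claim follows. ∎

**Proof of Theorem 3.3, Item 3.** Put
$$\kappa'=8\kappa/g,\qquad t=\lceil\log_s\log\kappa'\rceil,\qquad\Lambda=2^{12}(t+1)r.$$
Since $t=O(1+\log_s\log\kappa)$, it suffices to show that the ball of radius $\Lambda$ around $o$ has $\mu$-measure at least $g/4$.

Suppose not. Then $A'=\{x\in A:\|x-o\|>\Lambda\}$ has measure at least $g/4$. Restricting to $A'$ gives a $(\kappa',\tau')$-hidden planting with $\tau'=8\tau/g$, marginal $\mu'\le8\mu/g$, and pair law $T'$. We construct a kernel that contradicts Lemma 3.6.

*A weak test.* For $x\in A'$, choose a functional $u_x$ of dual norm 1 with $u_x(x-o)=\|x-o\|$. Define
$$F(x,y)=\frac{u_x(y-o)}{\|y-o\|}$$
on $A'\times A'$, and $F=0$ elsewhere. Then $|F|\le1$, and John's theorem gives $\gamma(F)\le\sqrt d$. If $x,y\in A'$ and $\|x-y\|\le\Lambda/3$, then $F(x,y)\ge1/2$. By Claim A.3,
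$$\Pr_{\mu'\otimes\mu'}\big[|F|>2^{-10}\big]\le8\zeta/g.\tag{1}$$

*Amplification.* Put $M=d(2\kappa')^{s/2}$ and $H_0=F^2$. We define kernels $H_1,\dots,H_t$ with values in $[0,1]$ and $\gamma(H_j)\le M$.

Given $H_{j-1}=M\langle\Phi,\Psi\rangle$, apply Lemma 3.5 to $\Psi$ with $\eta=M^{-2}$. Let $\Theta_j$ be the set of indices that satisfy its conclusion. It has probability at least $1-2\tau'M^2$. For $\theta\in\Theta_j$,
$$\mu'_\theta H_{j-1}(x,\cdot)=\big\langle M(\Sigma_\Psi+\eta I)^{1/2}\Phi(x),\ (\Sigma_\Psi+\eta I)^{-1/2}\mu'_\theta\Psi\big\rangle.$$
The first vector has squared length at most $Q\big(H_{j-1}(x,\cdot)^2\big)+1\le2$. The second has squared length at most $\kappa'$.

For $y$ in the support of $\mu'$, draw $\theta$ from its conditional law given $y$, then draw $y'\sim\mu'_\theta$, and set
$$(\mathcal S_jf)(y)=\mathbb E\big[1_{\theta\in\Theta_j}f(y')\big].$$
For other $y$, set it to zero. Let $\mathcal S_j$ act on the second argument of a kernel. Averaging the second vector above shows that $\gamma(\mathcal S_jH_{j-1})\le\sqrt{2\kappa'}$. We may therefore take the entrywise power
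$$H_j=(\mathcal S_jH_{j-1})^s.$$

*The contradiction.* Let $\mathcal S=\mathcal S_t\cdots\mathcal S_1$ and $L=s^t$, so that $\log\kappa'\le L\le s\log\kappa'$. Repeated use of Jensen's inequality gives, pointwise,
$$\big(\mathcal S(F^2)\big)^L\le H_t\le\mathcal S(F^{2L}).\tag{2}$$

The operator $\mathcal S$ describes a $t$-step random walk with stationary distribution $\mu'$ and steps of length at most $r$. The walk is killed if it draws an index outside the relevant $\Theta_j$. Started from $\mu'$, it is killed with probability at most $2t\tau'M^2\le1/8$.

Hence, with probability at least $3/4$ over $(x,y)\sim T'$, the walk from $y$ survives with probability at least $1/2$. A surviving walk ends within distance $(t+1)r\le\Lambda/3$ of $x$. For these pairs, the left side of (2) gives $H_t(x,y)\ge8^{-L}$.

On the other hand, (1), the right side of (2) and stationarity give $\mathbb E_{\mu'\otimes\mu'}H_t\le2^{-20L}+8\zeta/g$. So the nonnegative kernel $F^*=8^LH_t$ satisfies $\Pr_{T'}[F^*\ge1]\ge3/4$ and, by the choice of $c_1$,
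$$\|F^*\|_{\mu'}\le2^{-7L}+(\kappa')^{3s}\sqrt{8\zeta/g}<\frac1{32\kappa'}.$$
By the choice of $c_2$, we have $\gamma(F^*)\le(\kappa')^{3s}M\le(\tau')^{-1/3}/(56\kappa')$. This contradicts Lemma 3.6. ∎

## References

- A. Andoni, D. Croitoru, and M. Pătraşcu. Hardness of nearest neighbor under L-infinity. *FOCS*, 2008.
- A. Andoni, A. Naor, A. Nikolov, I. Razenshteyn, and E. Waingarten. Data-dependent hashing via nonlinear spectral gaps. *STOC*, 2018.
- A. Andoni, H. L. Nguyen, A. Nikolov, I. Razenshteyn, and E. Waingarten. Approximate near neighbors for general symmetric norms. *STOC*, 2017. arXiv:1611.06222.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
- A. Chang, B. Ghazi, R. Kumar, and P. Manurangsi. Locally private k-means in one round. *ICML*, 2021.
- M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. *STOC*, 2017.
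- A. Chaturvedi, M. Jones, and H. L. Nguyen. Locally private k-means clustering with constant multiplicative approximation and near-optimal additive error. *AAAI*, 2022.
- M. Dupré la Tour, M. Henzinger, and D. Saulpic. Making old things new: A unified algorithm for differentially private clustering. *ICML*, 2024.
- A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.
- V. Feldman. A general characterization of the statistical query complexity. *COLT*, 2017.
- J. Fox and B. Sudakov. Dependent random choice. *Random Structures & Algorithms*, 2011.
- P. Indyk. On approximate nearest neighbors under $\ell_\infty$ norm. *JCSS*, 2001.
- M. Joseph, J. Mao, S. Neel, and A. Roth. The role of interactivity in local differential privacy. *FOCS*, 2019.
- H. Kaplan and U. Stemmer. Differentially private k-means with constant multiplicative error. *NeurIPS*, 2018.
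- S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.
- R. Mettu and C. G. Plaxton. Optimal time bounds for approximate clustering. *Machine Learning*, 2004.
- A. Naor. A spectral gap precludes low-dimensional embeddings. *SoCG*, 2017.
- K. Nissim and U. Stemmer. Clustering algorithms for the centralized and local models. *ALT*, 2018.
- U. Stemmer. Locally private k-means clustering. *JMLR*, 2021. arXiv:1907.02513.
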